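# Connected Subgraphs with Independence Number Three: Universal Facets and Linear Chvátal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The connected subgraph polytope of a graph is the convex hull of the vertex sets that induce connected subgraphs. For independence number at most two, it is described by node-separator inequalities and bounds. For independence number three, it has a compact description with additional edge variables. This article asks what it takes to do without these variables.

We first describe the polytope in the node variables for independence number at most three. The inequalities come from families of homothetic triangles in the plane. We then show that this description is universal: every rational polytope is affinely isomorphic to a face of the polar of the connected subgraph polytope of a graph covered by three cliques. Finally, we obtain tight worst-case bounds for graphs with $n$ vertices and independence number at most $k$, for each fixed $k\ge3$. The largest facet coefficient is $2^{\Theta(n)}$, and the Chvátal rank of the node-separator relaxation is $\Theta(n)$. For $k\le2$ these values are $1$ and $0$.

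## 1 Introduction

Given a graph $G=(V,E)$ and weights $p:V\to\mathbb R$, the *maximum-weight connected subgraph problem* (MWCSP) asks for a connected vertex set of maximum weight. Edges do not enter the objective, so it is tempting to leave them out of the model. Node based models of connectivity have indeed been successful in practice, see Fischetti et al. [2017].

How strong such models are depends on the independence number $\alpha(G)$. Wang et al. [2017] show that the node-separator relaxation is integral exactly when $\alpha(G)\le2$. Rehfeldt et al. [2020] go one step further by using edge variables: an arborescence formulation due to Álvarez-Miranda et al. [2013] projects onto the connected subgraph polytope whenever $\alpha(G)\le3$. They also show that this formulation implies the separator and indegree inequalities. A common generalization of these two classes, with integer coefficients of absolute value at most $|V|$, is given by Moura et al. [2024].

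This leads to the question studied here. *Are the edge variables essential for $\alpha(G)=3$, or can a node based model catch up, by further classes of inequalities or by a few rounds of cutting planes?*

### 1.1 Contribution

The first part of the article eliminates the edge variables. Theorem 4 describes the polytope for $\alpha(G)\le3$ by inequalities read off from triangles in the plane. It also gives an independent proof of the result of Rehfeldt et al. [2020]. Their proof uses a lemma on flow-balance constraints that does not hold as stated, see Appendix A.

The second part shows that the facets are as complicated as the vertices of arbitrary rational polytopes, already for graphs covered by three cliques (Theorem 7). For every fixed bound $k\ge3$ on $\alpha(G)$, we then determine the worst-case order of three quantities, where $n=|V|$.

- The largest facet coefficient is $2^{\Theta(n)}$ (Theorem 8).
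- All valid inequalities with integer coefficients of absolute value at most $\Delta$ together leave an integrality gap of $1+\Theta(1/\Delta)$, for large $n$ and $k\le\Delta\le2^{n/200}$ (Theorem 10).
- The Chvátal rank of the node-separator relaxation is $\Theta(n)$. The lower bound persists if all the inequalities just mentioned are added first (Theorem 14).

Several earlier works are close in subject or method. Ball et al. [1989] and Goemans [1994] obtain rich classes of facets of Steiner tree polyhedra by projection, in arc or edge variables and without a bound on $\alpha(G)$. In contrast, Conforti and Kaibel [2022] show that Steiner *cut* dominants have bounded coefficients if the number of terminals is bounded. Our triangles are a node-weighted analogue of the simplex embeddings of Chakrabarty et al. [2011]. Universality theorems for other problems are due to Itai [1978], Billera and Sarangarajan [1996], and De Loera and Onn [2006]. Polytopes in the $0/1$ cube have Chvátal rank $O(n^2\log n)$, see Eisenbrand and Schulz [2003], and the rank can be $\Omega(n^2)$, see Rothvoß and Sanità [2017]. Section 4 adapts ideas from both articles.

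### 1.2 Definitions and notation

We call $S\subseteq V$ *connected* if it is empty or induces a connected subgraph. The convex hull of the incidence vectors $\chi^S$ of these sets is denoted by $P(G)$. It contains $0$ and the unit vectors, so it has full dimension. We write $c(S):=\sum_{v\in S}c(v)$.

An inequality $c^Tx\le D$ is *valid* if it holds on $P(G)$. The *slack* of a connected set $S$ is $D-c(S)$, and $S$ is *tight* if its slack is zero. The *polar* $P(G)^\circ$ consists of all $p$ such that $p^Tx\le1$ is valid. Its vertices correspond to the facets of $P(G)$ that miss the origin. A graph is *covered by three cliques* if $V$ can be partitioned into three cliques, which implies $\alpha(G)\le3$.

For a rational polytope $K$, the *Chvátal closure* $K^{(1)}$ is the set of points satisfying $c^Tx\le D$ for all integral $c,D$ such that $c^Tx<D+1$ holds on $K$. We set $K^{(0)}:=K$ and $K^{(t+1)}:=(K^{(t)})^{(1)}$. The *Chvátal rank* of $K$ is the least $t$ for which $K^{(t)}$ is the integer hull of $K$.

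### 1.3 Preliminaries: formulations and facets

We only need the LP relaxations of the following two formulations. They are denoted by $\mathcal P_{LP}(NCut)$ and $\mathcal P_{LP}(ESA)$.

**Formulation 1.** *Node Separator Formulation (NCut)*

$$x\in[0,1]^V,\qquad x(u)+x(v)-x(C)\le1$$

for all distinct $u,v\in V$ and all $C\subseteq V\setminus\{u,v\}$ that separate $u$ from $v$.

For the second formulation, replace each edge by two opposite arcs, and add a root $r$ with an arc to every vertex. The arcs entering and leaving a set are denoted by $\delta^-$ and $\delta^+$.

**Formulation 2.** *Extended Steiner Arborescence Formulation (ESA)*

$$
\begin{aligned}
&x\in[0,1]^V,\qquad y\ge0,\qquad y(\delta^+(r))\le1,\\
&y(\delta^-(v))=x(v)\quad\text{for all }v\in V,\\
&y(\delta^-(U))\ge x(v)\quad\text{for all }v\in U\subseteq V.
\end{aligned}
$$

Both $\mathcal P_{LP}(NCut)$ and $proj_x(\mathcal P_{LP}(ESA))$ contain $P(G)$. The next lemma rests on an observation of Duchet and Meyniel [1982].

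**Lemma 1.** *Let $\alpha(G)\le k$, let $S$ be connected, and let $W\subseteq V$. There is a connected set $S'$ with $S\setminus W\subseteq S'\subseteq S$ and $|S'\cap W|\le2k-1$.*

*Proof.* Assume $S\ne\emptyset$, and let $B$ consist of one vertex of $S$. While $B$ does not dominate $G[S]$, add a vertex at distance two from $B$ in $G[S]$, together with an intermediate vertex. The first vertex and the vertices chosen at distance two are independent. Thus, the final $B$ has at most $2k-1$ vertices. Take $S':=B\cup(S\setminus W)$. □

A valid inequality $c^Tx\le0$ has $c\le0$. Hence, every facet is either a non-negativity constraint or can be written as $p^Tx\le1$.

**Lemma 2.** *Let $\alpha(G)\le k$, and let $p^Tx\le1$ define a facet. The vertices of positive weight are independent, and $1-k\le p(v)\le1$ for all $v$. In coprime integers, the coefficients of the facet have absolute value at most $(3k)^{n/2}$.*

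*Proof.* If two adjacent vertices $u,v$ have positive weight, every tight set contains both or neither. The facet then lies in the hyperplane $x(u)=x(v)$, which is impossible because this hyperplane contains $0$. Singletons give $p\le1$. Every vertex lies in a tight set, since the facet is not contained in $x(v)=0$. This gives $p(v)\ge1-k$.

By Lemma 1, a tight set has at most $2k-1$ vertices of negative weight. So it meets the support of $p$ in at most $3k-1$ vertices. The tight sets span $\mathbb R^V$. Therefore, the non-zero entries of $p$ solve a non-singular $0/1$ system with right-hand side $\mathbf 1$ and at most $3k-1$ ones per row. Cramer's rule and Hadamard's inequality give the bound. □

## 2 A description in the node variables

For $z,z'\in\mathbb R^3$ let $|z|:=z_1+z_2+z_3$, and let $z\wedge z'$ be the componentwise minimum. A *triangle representation* of $G$ is a map $g:V\to[0,1]^3$ with

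$$|g(v)|\ge1\quad\text{for all }v\in V,\qquad |g(u)\wedge g(v)|\ge1\quad\text{for all }\{u,v\}\in E.$$

Geometrically, $v$ is represented by the triangle $\{z\in\mathbb R^3: |z|=1,\ z\le g(v)\}$, whose *size* is $\sigma(v):=|g(v)|-1$. These triangles are homothetic, and those of adjacent vertices intersect. For any $t_1,t_2,t_3\in V$, not necessarily distinct, we obtain the *TR inequality*

$$\sum_{i=1}^3g_i(t_i)\,x(t_i)-\sum_{v\in V}\sigma(v)\,x(v)\le1.\tag{1}$$

The separator inequalities arise from $0/1$-valued maps $g$. So do the inequalities of Moura et al. [2024] for partitions into three classes.

**Lemma 3.** *For every graph, all $(x,y)\in\mathcal P_{LP}(ESA)$ satisfy (1). In particular, (1) is valid.*

*Proof.* Set $g(r):=0$. For $0\le\theta<g_i(t_i)$, the set $U_\theta:=\{v:g_i(v)>\theta\}$ contains $t_i$. Hence $x(t_i)\le y(\delta^-(U_\theta))$. Integrating over $\theta$ and summing over $i$ yields

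$$\sum_{i=1}^3g_i(t_i)x(t_i)\le\sum_{(u,v)}y((u,v))\,\big(|g(v)|-|g(u)\wedge g(v)|\big).$$

The last factor is at most $\sigma(v)$ if $u\ne r$, and it equals $\sigma(v)+1$ if $u=r$. So the right-hand side is at most $\sigma^Tx+1$. □

**Theorem 4.** *If $\alpha(G)\le3$, then*

$$P(G)=\{x\in[0,1]^V: x\text{ satisfies all TR inequalities}\}=proj_x(\mathcal P_{LP}(ESA)).$$

*Proof.* By Lemma 3, it suffices to show that each facet $p^Tx\le1$ is implied by the bounds and a TR inequality. By Lemma 2, there are at most three vertices of positive weight. Call them $t_1,t_2,\dots$, and set $\pi_i:=p(t_i)$. If there are fewer than three, choose the remaining $t_i$ arbitrarily and set $\pi_i:=0$ for them. Let $w(v):=\max\{-p(v),0\}$. We may assume $|\pi|>1$, because otherwise the bounds imply the inequality.

Consider the maps $g:V\to\mathbb R^3$ with

$$0\le g(v)\le\pi,\qquad g_i(t_i)=\pi_i,\tag{2}$$

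$$g_i(u)\ge g_i(v)-w(v)\qquad\text{for all adjacent }u,v,\tag{3}$$

$$|g(v)|\le1+w(v),\tag{4}$$

for all $v$ and $i$. Such a map exists. Let $d_i(v)$ be the least $w$-weight of a $t_i$-$v$ path, not counting $v$, and take $g_i(v):=\max\{\pi_i-d_i(v),0\}$. Conditions (2) and (3) are immediate. For (4), join $v$ by such paths to all $t_i$ with $g_i(v)>0$. The union is a connected set of $p$-weight at least $|g(v)|-w(v)$, and this weight is at most $1$.

Among all solutions of (2)–(4), choose one that maximizes $\sum_v|g(v)|$.

**Claim 1.** *If (4) is strict for $v$, then $g(v)=\pi$.*

*Proof.* There is an index $i$ with $g_i(v)=\pi_i$. This is clear if $\pi_3=0$. Otherwise $\{t_1,t_2,t_3\}$ is a maximum independent set, so $v$ is equal or adjacent to some $t_i$. Since $w(t_i)=0$, conditions (2) and (3) give $g_i(v)=\pi_i$.

Suppose $g_j(v)<\pi_j$, and let $h$ be the third index. Let $R$ be the set of vertices reachable from $v$ by steps from a vertex $u$ to a neighbor $u'$ with $g_j(u')=g_j(u)-w(u)$. By (3), each step satisfies $g_h(u')\le g_h(u)+w(u')$. Thus, neither $g_j$ nor $g_j+g_h-w$ increases along a step. Moreover, $g_i\le g_i(v)$ everywhere. Consequently, every $u\in R$ has $g_j(u)<\pi_j$ and satisfies (4) strictly.

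Now increase $g_j$ on $R$ by a small amount. This preserves (2) and (4), and it preserves (3) by the definition of $R$. That contradicts the choice of $g$. □

*(Proof of Theorem 4 continued.)* Claim 1 and $|\pi|>1$ give $|g(v)|\ge1$ for all $v$. Consider an edge $\{u,v\}$. If $g(v)=\pi$, then $|g(u)\wedge g(v)|=|g(u)|\ge1$, and likewise if $g(u)=\pi$. Otherwise (4) holds with equality at both ends. In at least two coordinates the minimum is attained by the same end, say $v$. Applying (3) to the remaining coordinate gives

$$|g(u)\wedge g(v)|\ge|g(v)|-w(v)=1.$$

So $g$ is a triangle representation with $\sigma\le w$. For $x\ge0$, the left-hand side of (1) is therefore at least $p^Tx$. □

## 3 Facets for graphs covered by three cliques

Theorem 4 does not say which triangle representations yield facets. This section shows that the requirement that certain triangles meet can enforce any rational linear system.

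### 3.1 From linear systems to graphs

A *literal* is a variable $s$ or its complement $\bar s=1-s$. A *ternary system* consists of finitely many variables ranging over $[0,1]$ and of equations $\ell_1+\ell_2+\ell_3=1$. The $\ell_i$ are literals and may repeat.

The construction below is in the spirit of von Staudt's geometric addition. A variable is stored in points on the boundary of the standard triangle, and values are copied along lines parallel to its sides.

**Transformation 1** (Ternary system to graph)**.**

**Input:** A ternary system.

**Output:** A graph covered by three cliques.

1. For each variable $s$ create six *variable sites*, labeled by the permutations of $(s,\bar s,0)$. For each equation create an *equation site* labeled $(\ell_1,\ell_2,\ell_3)$.
2. For each site $a$ create three pairwise adjacent vertices $a_1,a_2,a_3$. Add three further vertices $T=\{t_1,t_2,t_3\}$.
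3. For $i=1,2,3$, join $t_i$ and all vertices $a_i$ to a clique.
4. For each site $b$ and each position $i$ in which $b$ has a literal, choose a variable site $a\ne b$ with the same literal in position $i$. Let $j$ be the position of $0$ in the label of $a$, and add the edge $\{b_i,a_j\}$.

Step 4 is possible because each literal occurs in each position at exactly two variable sites. We *designate* the singletons $\{t_i\}$ and the following connected sets, where $\{i,j,h\}=\{1,2,3\}$:

$$
\begin{aligned}
X_a&:=T\cup\{a_1,a_2,a_3\}&&\text{for each site }a,\\
Y_a&:=\{t_i,t_h,a_i,a_h\}&&\text{for each variable site }a\text{ with }0\text{ in position }j,\\
Z_{b,i}&:=T\cup\{b_i,a_j,a_h\}&&\text{for each }b,i,a,j\text{ as in Step 4.}
\end{aligned}
$$

Each of these sets *belongs* to the site in its index. Thus, 24 sets belong to the sites of a variable, and four belong to the site of an equation.

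Let $c^Tx\le D$ be valid with $c(t_1)=c(t_2)=c(t_3)=D$. Define $z^a_i:=c(a_i)+D$. For a variable $s$, let $[s]$ be the value of $z^a_1$ at the site $a$ labeled $(s,\bar s,0)$. Further, set $[\bar s]:=D-[s]$ and $[0]:=0$. Let $E_\ell$ be the total slack of the 24 sets of the variable underlying the literal $\ell$. Let $E_b$ be the total slack of the four sets of an equation site $b$.

**Lemma 5.** *For each equation site $b$ with label $(\ell_1,\ell_2,\ell_3)$ it holds that*

$$\big|\,[\ell_1]+[\ell_2]+[\ell_3]-D\,\big|\le E_b+2(E_{\ell_1}+E_{\ell_2}+E_{\ell_3}).$$

*If all designated sets are tight, then $z^a_i=[\ell]$ whenever $\ell$ is the entry in position $i$ of the label of $a$.*

*Proof.* Write $e(S)\ge0$ for the slack of $S$. With the indices used above,

$$e(X_a)=D-|z^a|,\qquad e(Y_a)=D-z^a_i-z^a_h,\qquad z^b_i-z^a_i=e(X_a)-e(Z_{b,i}).\tag{5}$$

Arrange the sites of a variable $s$ in the order

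$$(s,\bar s,0),\quad(0,\bar s,s),\quad(\bar s,0,s),\quad(\bar s,s,0),\quad(0,s,\bar s),\quad(s,0,\bar s).$$

Consecutive sites have a common literal in a common position. Start at the first entry of the first site, and apply the second and third identity in (5) alternately. This visits all twelve literal entries and uses each slack at most once. Hence $|z^a_i-[\ell]|\le E_\ell$ whenever a variable site $a$ has the literal $\ell$ in position $i$.

For an equation site $b$, the third identity now gives $|z^b_i-[\ell_i]|\le2E_{\ell_i}+e(Z_{b,i})$. Together with the first identity, this proves the inequality. If all slacks vanish, the same estimates show the last assertion for literals. For an entry $0$ in position $j$, use $z^a_j=e(Y_a)-e(X_a)$. □

**Proposition 6.** *Let $G$ be obtained by Transformation 1. Let $\Phi$ be the face of $P(G)^\circ$ on which all designated sets are tight. The map $p\mapsto([s])_s$, taken with $c=p$ and $D=1$, is an affine bijection from $\Phi$ onto the solution set of the ternary system.*

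*Proof.* Let $p\in\Phi$. By Lemma 5, the values $[s]$ satisfy the equations and determine $p$. The connected set $\{t_i,t_j,a_i,a_j\}$ has weight $1-z^a_h$, so $z^a\ge0$ for every site $a$. Thus $0\le[s]\le1$.

Conversely, take a solution of the system. Evaluating the label of a site $a$ gives a point $z^a\ge0$ with $|z^a|=1$. Set $p(t_i):=1$ and $p(a_i):=z^a_i-1$. All designated sets then have weight $1$.

It remains to show that $p^Tx\le1$ is valid. Let $g(t_i)$ be the $i$-th unit vector. Obtain $g(a_i)$ from $z^a$ by raising coordinate $i$ to $1$. All triangles of the $i$-th clique contain the $i$-th unit vector, and the three triangles of a site $a$ contain $z^a$. For an edge $\{b_i,a_j\}$ from Step 4 we have

$$z^b_i=z^a_i,\qquad z^b_h\le1-z^b_i=z^a_h,$$

so both triangles contain $z^b$. Hence $g$ is a triangle representation. Its TR inequality is $p^Tx\le1$, which is valid by Lemma 3. □

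### 3.2 Universality

**Theorem 7.** *Let $Q\subseteq[0,1]^d$ be a non-empty polytope given by rational inequalities. One can construct in polynomial time a graph $G$ covered by three cliques, and vertices $v_1,\dots,v_d$, such that*

$$p\mapsto-(p(v_1),\dots,p(v_d))$$

*maps a face of $P(G)^\circ$ bijectively onto $Q$.*

*Proof.* The equation $s+s'+\overline{s''}=1$ expresses $s+s'=s''$. In particular, we can express halving, the constant $0$ (by $s+s=s$), and the constant $1$ (as its complement).

Write each inequality for $Q$ so that both sides are affine functions of $s_1,\dots,s_d$ with non-negative integer coefficients. Choose $L$ such that all these functions are at most $2^L$ on $[0,1]^d$. Introduce variables for $2^{-h}$ and $2^{-h}s_j$, where $h\le L$ and $j\le d$. After division by $2^L$, each side is a sum of such variables, according to the binary expansions of its coefficients. All partial sums lie in $[0,1]$, and we introduce variables for them as well. Finally, express each inequality by one more addition with a slack variable.

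The resulting ternary system has polynomial size. Its solution set projects bijectively onto $Q$, since all new variables are affine functions of $s_1,\dots,s_d$. Apply Proposition 6, and let $v_j$ be the second vertex of the site $(s_j,\bar s_j,0)$. Then $p(v_j)=-s_j$. □

Every rational polytope can be scaled and translated into the unit cube, so all of them occur up to affine isomorphism. If $Q$ is a single point, the face is a vertex of the polar. Thus, any finite list of rationals from $[0,1]$ occurs among the coefficients $w$ of a facet

$$x(t_1)+x(t_2)+x(t_3)-w^Tx\le1.$$

The following systems give quantitative versions. Let $A=\sum_{j=1}^md_j2^{j-1}$ with digits $d_j\in\{0,1\}$. The *chain* of $A$ has variables $s_0,\dots,s_m$, the equation $s_0+s_0+\bar s_0=1$, and for $j=1,\dots,m$ the equation

$$s_j+s_j+\bar s_{j-1}=1\quad\text{if }d_j=0,\qquad\qquad\bar s_j+\bar s_j+s_{j-1}=1\quad\text{if }d_j=1.$$

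These equations say $s_0=0$ and $2s_j=s_{j-1}+d_j$. So the chain has a unique solution, and $s_m=A/2^m$. Its graph has $21m+24$ vertices and, by Proposition 6, a facet $p^Tx\le1$ for which all designated sets are tight.

To reach any larger number of vertices, we *pad* the graph by adding vertices $v$ to the first clique, with no other edges. Setting $p(v):=0$ keeps the inequality valid, as one sees by taking $g(v):=g(t_1)$. It remains a facet because $\{t_1,v\}$ is tight.

**Theorem 8.** *Let $k\ge3$ and $n\ge45$. Over all graphs with $n$ vertices and $\alpha(G)\le k$, the largest absolute value of a facet coefficient, in coprime integers, lies between $2^{\lfloor(n-24)/21\rfloor}$ and $(3k)^{n/2}$.*

*Proof.* Take the padded chain of $A=1$ with $m=\lfloor(n-24)/21\rfloor$. Its facet has the coefficients $1$ and $-2^{-m}$. The upper bound is part of Lemma 2. □

## 4 Strengthening node based formulations

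A facet with large coefficients might still be well approximated by simple inequalities, or be reached by a few rounds of cuts. This section settles both matters up to constant factors.

### 4.1 Inequalities with bounded coefficients

We first choose the digits of the chain so that no inequality with small coefficients is nearly tight on the designated sets. The use of coefficients that resist approximation follows Rothvoß and Sanità [2017]. Let $\gamma:=10^{-6}$.

**Lemma 9.** *Let $m\ge50$ and $n\ge21m+24$. There are a graph $G$ with $n$ vertices, covered by three cliques, and a point $\bar x\in P(G)$ with the following properties.*

1. *It holds that $\bar x(V)\le6$, and $\bar x$ lies on a facet $p^Tx\le1$.*
2. *Every valid inequality $c^Tx\le D$ with $c,D$ integral and $D\ge1$ satisfies*

$$c^T\bar x\le D-\gamma\qquad\text{or}\qquad\|c\|_\infty\ge D>2^{m/4}.$$

*Proof.* Call $A\in\{0,\dots,2^m-1\}$ *bad* if there are an integer $1\le D\le2^{m/4}$ and a vector $\eta=(\eta_0,\dots,\eta_m)\in\mathbb Z^{m+1}$ with $\|\eta\|_1\le m/100$ such that

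$$DA+\eta_0+\sum_{j=1}^m2^{j-1}\eta_j\equiv0\pmod{2^m}.\tag{6}$$

The number of such vectors $\eta$ is at most

$$\sum_{\eta\in\mathbb Z^{m+1}}8^{\,m/100-\|\eta\|_1}=8^{m/100}\,(9/7)^{m+1}\le2^{0.4m}.$$

For given $D$ and $\eta$, congruence (6) has at most $\gcd(D,2^m)\le2^{m/4}$ solutions $A$. So at most $2^{0.9m}$ numbers are bad. Choose an $A$ that is not bad, and let $G$ be the padded graph of its chain.

Besides the three singletons there are $M:=28(m+1)$ designated sets $S_1,\dots,S_M$. Define

$$\bar x:=\frac14\sum_{i=1}^3\chi^{\{t_i\}}+\frac1{4M}\sum_{j=1}^M\chi^{S_j}.$$

Property 1 holds because each designated set has at most six vertices and is tight for the facet of the chain.

For property 2, suppose $c^T\bar x>D-\gamma$. Slacks are non-negative integers, so the three singletons are tight. In particular, $\|c\|_\infty\ge D$. Further, the total slack $E$ of $S_1,\dots,S_M$ satisfies $E<4M\gamma$.

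Let $u_j:=[s_j]\in\mathbb Z$, and define $\eta_0:=u_0$ and $\eta_j:=2u_j-u_{j-1}-d_jD$. The numbers $|\eta_j|$ are the left-hand sides in Lemma 5. Each variable occurs at most four times in the chain. Hence

$$\|\eta\|_1\le8E<896\,\gamma\,(m+1)\le m/100.$$

By telescoping, the left-hand side of (6) equals $2^mu_m$, so (6) holds. Since $A$ is not bad, $D>2^{m/4}$. □

For an integer $\Delta\ge1$, let $R_\Delta(G)$ be the polytope defined by all valid inequalities $c^Tx\le D$ with $c$ integral and $\|c\|_\infty\le\Delta$. Note that $R_1(G)\subseteq\mathcal P_{LP}(NCut)$.

**Theorem 10.** *If $\alpha(G)\le k\le\Delta$, then $R_\Delta(G)\subseteq(1+6k^2/\Delta)\,P(G)$. On the other hand, for $G$ and $\bar x$ from Lemma 9 and all $\Delta\le2^{m/4}$,*

$$\Big(1+\frac\gamma{6\Delta}\Big)\bar x\in R_\Delta(G).$$

*So for this graph, the LP value over $R_\Delta(G)$ exceeds the MWCSP optimum by a factor of at least $1+\gamma/(6\Delta)$ for suitable weights.*

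*Proof.* Let $p^Tx\le1$ be a facet. Set $D:=\lfloor\Delta/k\rfloor$ and $c:=\lceil Dp\rceil$, rounded componentwise. Lemma 2 gives $\|c\|_\infty\le\Delta$. Apply Lemma 1 with $W=\{v:p(v)<0\}$. It shows that $c$ is maximized by a connected set that meets the support of $p$ in fewer than $3k$ vertices. So $c^Tx\le D+3k$ is valid. For $x\in R_\Delta(G)$ we have $x\ge0$, and therefore

$$p^Tx\le c^Tx/D\le1+3k/D\le1+6k^2/\Delta.$$

For the second statement, let $c$ be integral with $\|c\|_\infty\le\Delta$, and let $D$ be its maximum over $P(G)$. If $D=0$, all non-negative multiples of $\bar x$ satisfy $c^Tx\le D$. Otherwise, Lemma 9 gives $c^T\bar x\le D-\gamma$ and $c^T\bar x\le6\Delta$, which proves the membership. As weights, take the facet $p$ of Lemma 9. □

### 4.2 A lower bound on the Chvátal rank

As in Chvátal et al. [1989], we exhibit points that survive successive closures.

**Proposition 11.** *For $G$ from Lemma 9 and $\Delta\le2^{m/8}$, the Chvátal rank of $R_\Delta(G)$ is larger than $(m-200)/168$.*

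*Proof.* Let $K:=R_\Delta(G)$ and $\lambda:=\gamma/2$. Define

$$\varepsilon_t:=\lambda^t\frac{\gamma}{6\Delta},\qquad x_t:=(1+\varepsilon_t)\bar x.$$

No $x_t$ lies in $P(G)$, and $x_0\in K$ by Theorem 10. For $t\le(m-200)/168$ we have $\varepsilon_t\ge4\cdot2^{-m/4}$. It suffices to show for these $t$ that $x_t\in K^{(t)}$ implies $x_{t+1}\in K^{(t+1)}$.

Let $c,D$ be integral with $c^Tx<D+1$ on $K^{(t)}$. Then $c^Tx\le D$ is valid, so $D\ge0$. If $D=0$, then $c^T\bar x\le0$ and thus $c^Tx_{t+1}\le0$. If $c^T\bar x\le D-\gamma$, we use $x_{t+1}=(1-\lambda)\bar x+\lambda x_t$ to obtain

$$c^Tx_{t+1}\le(1-\lambda)(D-\gamma)+\lambda(D+1)\le D.$$

In the remaining case, Lemma 9 gives $c^T\bar x>D-\gamma\ge\frac12\,2^{m/4}$. Hence

$$c^Tx_{t+1}=c^Tx_t-(1-\lambda)\varepsilon_t\,c^T\bar x<(D+1)-1=D.$$

In all cases $x_{t+1}$ satisfies $c^Tx\le D$. □

### 4.3 An upper bound on the Chvátal rank

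We use two standard facts, see Schrijver [1986, Section 23.1]. The closure of a rational polytope $K$ is a rational polytope, and every face $F$ of $K$ satisfies $F^{(t)}=K^{(t)}\cap F$. They imply the following.

$(\ast)$ *Let $f,h$ be integral, let $f^Tx\le h$ hold on $K$, and let $F:=\{x\in K:f^Tx=h\}$. If $F^{(t)}=\emptyset$, then $f^Tx\le h-1$ holds on $K^{(t+1)}$.*

**Lemma 12.** *For all integers $C,q\ge0$ there is a number $\tau(C,q)$ with the following property. Let $K$ be a rational polytope, and let $f_1,\dots,f_q$ be integral vectors with $0\le f_j^Tx\le C$ on $K$. If no $x\in K$ makes all $f_j^Tx$ integral, then $K^{(\tau(C,q))}=\emptyset$.*

*Proof.* For $q=0$ the polytope is empty, and we take $\tau(C,0):=0$. Let $q\ge1$, and suppose that $f_q^Tx\le h$ holds on the current closure for an integer $h$. The face of this closure with $f_q^Tx=h$ satisfies the hypothesis for $f_1,\dots,f_{q-1}$. By $(\ast)$, another $\tau(C,q-1)+1$ rounds establish $f_q^Tx\le h-1$. Doing this for $h=C,\dots,0$ leaves the empty set. □

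The next proof uses the scaling of coefficients from Bockmayr et al. [1999] and Eisenbrand and Schulz [2003]. The new point is that, for bounded independence number, the scaled inequality also bounds the total value of $x$ on the support. This allows us to halve the coefficients and the support in the same induction.

**Proposition 13.** *For every $k$ there is a constant $\rho_k$ with the following property. Let $\alpha(G)\le k$, and let $a,b\ge0$ be integers. Let $c\in\mathbb Z^V$ have $\|c\|_\infty<2^a$, fewer than $2^b$ non-zero entries, and at most $k$ positive entries. Then every valid inequality $c^Tx\le\beta$ holds after $\rho_k(a+b)$ closures of $\mathcal P_{LP}(NCut)$.*

*Proof.* Set $C:=7k$, $q:=4C$, and $\rho_k:=C\,(\tau(C,q)+1)$. We may assume that $\beta$ is the maximum of $c$ over $P(G)$. We use induction on $a+b$, for all graphs simultaneously. If $a=0$ or $b=0$, then $c=0$. So let $a,b\ge1$, and let $K$ be the polytope obtained after $t:=\rho_k(a+b-1)$ closures. Denote the support of $c$ by $\Sigma$, and let $W:=\{v:c(v)<0\}$.

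**Claim 2.** *All $x\in K$ satisfy $c^Tx+x(\Sigma)\le\beta+C$.*

*Proof.* Define $c'(v):=\operatorname{sign}(c(v))\,\lfloor(|c(v)|-1)/2\rfloor$ on $\Sigma$, and $c'(v):=0$ elsewhere. The entries of $2c'-c$ lie in $\{1,2\}$ on $W$ and in $\{-1,-2\}$ on $\Sigma\setminus W$. Since $|\Sigma\setminus W|\le k$, every $x\in[0,1]^V$ satisfies

$$2c'^Tx\ge c^Tx+x(\Sigma)-3k.$$

By Lemma 1, $c'$ is maximized by a connected set $S$ with $|S\cap W|\le2k-1$. For this set, $2c'(S)\le c(S)+4k\le\beta+4k$. As $\|c'\|_\infty<2^{a-1}$, the induction hypothesis gives $c'^Tx\le c'(S)$ on $K$. Combining the three inequalities proves the claim. □

Partition $\Sigma$ into sets $U_1,\dots,U_q$, possibly empty, of size at most $\lceil|\Sigma|/q\rceil$.

**Claim 3.** *If $x\in K$ and all $x(U_j)$ are integral, then $c^Tx\le\beta$.*

*Proof.* First, let $|\Sigma|\le q$. Then $x$ is integral on $\Sigma$. By the separator inequalities, all vertices of value $1$ lie in one component of the subgraph induced by the support of $x$. This component, or the empty set if there is no such vertex, is a connected set of weight $c^Tx$. Hence $c^Tx\le\beta$.

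Now let $|\Sigma|>q$, and suppose $c^Tx>\beta$. By Claim 2, at most $C$ of the values $x(U_j)$ are non-zero. The corresponding sets contain at most $C\cdot2|\Sigma|/q=|\Sigma|/2$ vertices. Let $U$ be the union of the other sets.

The face of $\mathcal P_{LP}(NCut)$ given by $x(U)=0$ is contained in the node-separator relaxation of $G-U$. Thus, the restriction of $x$ lies in the $t$-th closure of that relaxation. The restriction of $c$ has fewer than $2^{b-1}$ non-zero entries. The induction hypothesis for $G-U$ now gives $c^Tx\le\beta$, a contradiction. □

*(Proof of Proposition 13 continued.)* By Claim 2, $c^Tx\le\beta+C$ holds on $K$. Suppose that $c^Tx\le\beta+h$ holds on the current closure for an integer $h\ge1$. By Claims 2 and 3, its face with $c^Tx=\beta+h$ satisfies the hypothesis of Lemma 12 for the vectors $\chi^{U_j}$. By $(\ast)$, another $\tau(C,q)+1$ rounds lower $h$ by one. So $c^Tx\le\beta$ holds on $K^{(\rho_k)}$. □

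The two bounds match.

**Theorem 14.** *Fix $k\ge3$. The maximum Chvátal rank of $\mathcal P_{LP}(NCut)$ over all graphs with $n$ vertices and $\alpha(G)\le k$ is $\Theta(n)$. The lower bound holds for graphs covered by three cliques. It remains true if all valid inequalities with integer coefficients of absolute value at most $2^{n/200}$ are added to the relaxation.*

*Proof.* By Lemma 2, each facet other than a non-negativity constraint satisfies the assumptions of Proposition 13 with $a=O(n\log k)$ and $b=O(\log n)$. This gives the upper bound.

For the lower bound, apply Proposition 11 with $m=\lfloor(n-24)/21\rfloor$ and $\Delta=\lfloor2^{n/200}\rfloor$. For large $n$ we have $\Delta\le2^{m/8}$. The relaxations in question contain $R_\Delta(G)$ and have the same integer hull, so their rank is at least that of $R_\Delta(G)$. □

Note that on the graphs used for the lower bound, the LP relaxation of $ESA$ is exact without any cuts, by Theorem 4.

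## 5 Conclusion

For independence number at most three, the connected subgraph polytope has an explicit description in the node variables. However, the step from two to three independent vertices changes the nature of this description. The coefficients $0,\pm1$ give way to facets that encode arbitrary rational polytopes, and the worst-case Chvátal rank of the separator relaxation jumps from zero to linear. For each larger fixed independence number, the rank stays linear and the coefficients stay singly exponential.

We have not optimized the constants, and $\rho_k$ grows quickly with $k$. The digits in Lemma 9 are obtained by counting. It would be interesting to have explicit instances, and to determine the rank with respect to split cuts.

## A Flow-balance constraints and three terminals

Lemma 1 and Proposition 4 of the report by Rehfeldt et al. [2020] concern Steiner problems with at most three terminals. They state that the directed and the bidirected cut relaxation are exact once the constraints $y(\delta^-(v))\le y(\delta^+(v))$ are added for all non-terminals $v$. The following instance contradicts both statements. It extends by one vertex a gap example attributed to Goemans, see Vicari [2020].

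The terminals are $a,b,c$, with root $a$. The other vertices are $s_a,s_b,s_c,u,v$.

- Each $s_t$ is joined to the two terminals other than $t$ at cost $6$, and to $u$ at cost $3$.
- Vertex $v$ is joined to each terminal at cost $8$, and to $u$ at cost $1$.

With three terminals, the optimal Steiner tree cost is the least sum of distances from one vertex to the terminals. This sum is $27$ for $u$ and $24$ for all other vertices. So the optimum is $24$.

Set $y:=1/3$ on the arcs

$$
\begin{gathered}
(a,s_b),\ (a,s_c),\ (s_b,c),\ (s_c,b),\ (s_a,b),\ (s_a,c),\\
(s_b,u),\ (s_c,u),\ (u,s_a),\ (a,v),\ (v,b),\ (v,c),\ (u,v),
\end{gathered}
$$

and $y:=0$ elsewhere. The paths $(a,s_c,b)$, $(a,s_b,u,s_a,b)$, and $(a,v,b)$ are arc-disjoint, and there are symmetric paths to $c$. Thus, all cut constraints hold. Each non-terminal has at least as many outgoing as incoming arcs in the list, so the flow-balance constraints hold too. However, the cost is $70/3<24$.

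The argument in the report assumes that, in a minimal solution, $y$ is the maximum of the two terminal flows. In the example, the arc $(u,v)$ carries neither flow and serves only to balance $u$. The report's theorem for $\alpha(G)\le3$ is nevertheless correct, as Theorem 4 shows.
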